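\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Randomized Approximation Scheme for Fault-Tolerant Emergency Vertex Cover with a Station Limit on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Emergency Vertex Cover (Em-VC), a station at a vertex covers an edge if its budget suffices to reach the edge and traverse it. We minimize the total budget when every edge prescribes how many distinct stations must cover it, at most $\ell$ stations may be opened, and at most $g$ edges may be exempted. The multiplicities, $\ell$, and $g$ are all part of the input. We give a randomized polynomial-time approximation scheme for graphs that exclude a fixed minor, in particular for planar graphs, with arbitrary edge lengths. It violates none of the constraints. More generally, the scheme applies to multicovering by balls with minimum sum of radii, under the same constraints, in every class of metrics of bounded scatter dimension. Such classes include fixed-dimensional Euclidean spaces and metrics of bounded doubling dimension. In arbitrary metrics, the method gives a randomized $(3+\eps)$-approximation. Some restriction on the graph is necessary for a scheme: with a station limit and edge-dependent multiplicities, Em-VC on general graphs is NP-hard to approximate within any constant below $2$.
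\end{abstract}

\begin{keyword}
Emergency vertex cover \sep Fault-tolerant coverage \sep Station limit \sep Sum of radii \sep Approximation schemes \sep Scatter dimension
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An emergency service can staff only a limited number of stations, and it must still respond when some of them are unavailable. Both requirements are classical in facility location~\cite{church1974,hogan1986}. They interact when service ranges are also to be chosen. Fewer stations need longer ranges, whereas backup coverage needs several distinct stations within range of each demand. The amount of backup may also vary, since a main road needs more than a side street.

Angel et al.~\cite{angel2026} proposed Emergency Vertex Cover (Em-VC) as a model for choosing response ranges in a road network. They proved it NP-hard and suggested studying a fixed number of stations and multiple coverage. Niu and Jia~\cite{niu2026} took up both questions. For single coverage, they bounded the loss caused by a station limit and computed the restricted optimum when the limit is a constant. When every edge must be covered $k$ times, they obtained a $2$-approximation with exactly $k$ stations, and a $5/3$-approximation for $k=2$. These results leave open how well one can optimize when the station limit and the coverage requirements are both given as input. Even on planar graphs, and even without a station limit, we know of no earlier polynomial-time guarantee by a constant below $2$ for unbounded $k$.

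We show that this problem has a randomized polynomial-time approximation scheme (PTAS) on every class of graphs excluding a fixed minor (Corollary~\ref{cor:main}). Each edge may have its own multiplicity, the station limit is arbitrary, and a prescribed number of edges may be exempted. The scheme works for ball multicover in all classes of metrics of bounded scatter dimension. To our knowledge, it is the first PTAS for unbounded multiplicities under a station limit even in the Euclidean plane. In arbitrary metrics, the same algorithm with one lemma replaced has ratio $3+\eps$ (Theorem~\ref{thm:main}). A short reduction shows that the scheme cannot be extended to all graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).

The algorithm is a dynamic program over clusters of decreasing diameter, and it has to overcome three difficulties. First, a cluster may contain arbitrarily many stations of large budget, so they cannot be guessed. We replace them by constantly many \emph{bundles} of interchangeable stations, without any client losing a unit of coverage. Second, stations chosen at different scales must be distinct. We relocate stations so that the sites left to a subproblem are described by a single integer. Third, a station serving several clusters is counted several times, which threatens the station limit. We create room for these copies beforehand by merging the closest pairs of disjoint balls. If merging stops at distance $f$, then no copies are needed at scales well below $f$, and the stations saved suffice for all copies made at scales well above $f$.

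\section{Related work}
\label{sec:related}

Multicovering by balls with distinct centers has been studied for the sum of $\alpha$th powers of the radii. We consider only $\alpha=1$, the objective of Em-VC. In general metrics, Bar-Yehuda and Rawitz~\cite{baryehuda2013} obtained a ratio of three times the largest demand. Bhowmick et al.~\cite{bhowmick2016} gave the first constant factors, namely $216$ for uniform demands, with separate extensions to nonuniform demands and to a limit on the number of centers. In fixed-dimensional Euclidean space, the constant factor of Bhowmick, Varadarajan, and Xue~\cite{bhowmick2014} was improved to a PTAS by Huang et al.~\cite{huang2021}. Their problem has arbitrary demands but no limit on the number of centers.

Unit demands with a limit on the number of centers give the minimum sum of radii problem. It has a constant-factor approximation by Charikar and Panigrahy~\cite{charikar2004} and a quasi-polynomial approximation scheme by Gibson et al.~\cite{gibson2010}. Grandoni, Gupta, and Yadav~\cite{grandoni2026} recently found a randomized PTAS in general metrics, enforcing the limit through Lagrangian relaxation and bipoint rounding. Feng et al.~\cite{feng2026} gave a deterministic PTAS that also allows outliers.

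We borrow from both of these schemes. Our shifted, widely spaced scales are like those of~\cite{grandoni2026}. Section~\ref{sec:splits} follows the sampling approach of~\cite{feng2026}, which uses pivots ordered by density, radii with exponential tails, and a density argument to bound the number of attempts. Both schemes rely on a bound on the total radius of the optimal balls in a region, which fails for unbounded demands. We use such a bound only for pairwise disjoint balls. This step is suggested by the independent-set argument of Niu and Jia~\cite{niu2026}: removing disjoint balls lowers the coverage of any point by at most one.

Abbasi et al.~\cite{abbasi2023} introduced scatter dimension to obtain clustering schemes parameterized by the number of centers. Bourneuf and Pilipczuk~\cite{bourneuf2025} bounded it for all proper minor-closed classes. We apply it with an unbounded number of centers. The extraction of coherent sets in Section~\ref{sec:bundles} resembles arguments for stable graphs~\cite{malliaris2014}, and its counterpart for arbitrary metrics uses the selection of disjoint neighborhoods familiar from bottleneck problems~\cite{hochbaum1986}.

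\section{Problem formulation}
\label{sec:model}

\subsection{Multiplicities, the station limit, and exemptions}

Let $G=(V,E)$ be a connected graph with positive edge lengths $w$ and shortest-path distance $d_G$. A solution is a set $S\subseteq V$ of stations with budgets $p_v\ge0$. Station $v$ covers the edge $e=\{a,b\}$ if
\[
p_v\ge c_v(e):=\min\{d_G(v,a),d_G(v,b)\}+w(e).
\]
In \emph{constrained Em-VC}, the input also contains integers $0\le k_e\le|V|$ for $e\in E$ and integers $\ell,g\ge0$. A solution is feasible if $|S|\le\ell$ and all but at most $g$ edges $e$ are covered by at least $k_e$ stations. Its cost is $\sum_{v\in S}p_v$. The problems in~\cite{angel2026,niu2026} with stations at vertices have $g=0$ and equal multiplicities.

\subsection{The ball formulation}

An instance of \emph{constrained multicover} has a set $X$ of clients, a disjoint set $Y$ of sites, and a rational metric $d$ on $X\cup Y$ in which distance zero is allowed. It also has demands $0\le k_x\le|Y|$ and integers $\ell,g$. Put $n=|X|+|Y|$, and write $B(z,r)$ for the closed ball in $X\cup Y$. A station at $y\in Y$ covers the clients in $B(y,p_y)$, and each site holds at most one station. A client $x$ is \emph{served} if at least $k_x$ stations cover it. We seek at most $\ell$ stations that serve all but at most $g$ clients, with minimum total budget $\OPT$. We assume that $X\ne\varnothing$, that $\ell,g\le n$, and that the instance is feasible, which is easy to test.

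The expanded graph of~\cite{angel2026} subdivides each edge $e$ at its midpoint and attaches a leaf $t_e$ there by an edge of length $w(e)/2$. The distance from $v\in V$ to $t_e$ is then $c_v(e)$. Thus constrained Em-VC is constrained multicover with $Y=V$ and $X=\{t_e:e\in E\}$.

\subsection{Scatter dimension}

An \emph{$\eps$-ladder} of length $m$ is a sequence of pairs of points $(a_1,b_1),\ldots,(a_m,b_m)$ such that, for some $r>0$,
\[
d(a_i,b_j)\le r\quad(i<j),
\qquad d(a_i,b_i)>(1+\eps)r\quad(1\le i\le m).
\]
A class of metrics has \emph{bounded scatter dimension} if, for every $\eps>0$, all its $\eps$-ladders have length at most some number $\sigma(\eps)$. Bounded doubling dimension implies this property, because $b_2,\ldots,b_m$ lie in $B(a_1,r)$ and are more than $\eps r$ apart. The analysis of our algorithm uses one external result.

\begin{lemma}[Bourneuf and Pilipczuk~\cite{bourneuf2025}]
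\label{lem:minor}
For every fixed $h$, the shortest-path metrics of edge-weighted $K_h$-minor-free graphs have bounded scatter dimension.
\end{lemma}

We treat two cases together. In the \emph{ladder case}, all $\eps$-ladders have length at most a constant $\sigma$, and we put $\rho=1$. In the \emph{general case}, the metric is arbitrary, and we put $\rho=3$. Throughout, $\eps\le10^{-5}$ is fixed and $1/\eps$ is an integer. Constants and exponents of polynomials may depend on $\eps$ and $\sigma$.

\section{Merging stations and choosing scales}
\label{sec:reference}

\subsection{Normalization}

We may assume that some distance is positive. If $\OPT>0$, let $P$ be the largest budget in an optimal solution. Otherwise, let $P$ be the smallest positive distance. In both cases $P$ is a distance of the instance, so the algorithm can try all its possible values. Set
\[
\Omega=\max\{\OPT,P\}\le nP,
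\qquad p_0=\eps P/n.
\]
Replace $d$ by $\min\{d,10nP\}$. This does not change what a budget below $10nP$ covers. It also creates no ladders: a ladder in the truncated metric has $r<10nP$, so its inequalities hold in the original metric.

\subsection{A reference solution with spare stations}

Call two stations $y,y'$ \emph{disjoint} if $d(y,y')>p_y+p_{y'}$. To \emph{merge} a set $F$ of at least two pairwise disjoint stations, keep one of them, give it budget $\diam(F)+\max_{y\in F}p_y$, and close the others. Each client was covered by at most one member of $F$, and the remaining station covers all such clients. Hence no client loses coverage. Merging only closes stations and raises budgets, so it never creates a new disjoint pair.

\begin{lemma}[Reference solution]
\label{lem:reference}
There are a solution $S^*$ and a number $f>0$ with the following properties.
\begin{enumerate}
\item[(a)] $S^*$ serves all but at most $g$ clients, its budgets are at least $p_0$, and $\cost(S^*)\le\OPT+2\eps\Omega$.
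\item[(b)] $|S^*|+\lfloor\eps\Omega/f\rfloor\le\ell$.
\item[(c)] Any two disjoint stations of $S^*$ are at distance at least $f$.
\item[(d)] Every nonempty set $F\subseteq S^*$ of pairwise disjoint stations satisfies
\[
\sum_{y\in F}p_y\le\diam(F)+\max_{y\in F}p_y.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take an optimal solution and raise all budgets to at least $p_0$, which adds at most $\eps\Omega$ to the cost. Consider the process that repeatedly merges a closest disjoint pair. Let $d_i$ be the distance of the $i$th merged pair, with $d_i=\infty$ once no disjoint pair is left. Since no new disjoint pairs appear, $d_1\le d_2\le\cdots$. The $i$th merge adds at most $d_i$ to the cost.

Let $j\ge0$ be the least integer with $(j+1)d_{j+1}>\eps\Omega$, and stop after $j$ merges. If $j\ge1$, they add at most $jd_j\le\eps\Omega$. Put $f=\min\{d_{j+1},\Omega\}$. Then $\lfloor\eps\Omega/f\rfloor\le j$, so (a)--(c) hold. Finally, merge sets that violate (d) as long as there are any. Each such merge lowers the cost and the number of stations, and preserves (a)--(c).
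\end{proof}

We fix $S^*$ and $f$ for the analysis. The algorithm knows neither.

\subsection{Shifted scales}

Let $I=4\eps^{-4}$ and $\lambda=\eps^{-I}$. For a \emph{shift} $i\in\{0,\ldots,I-1\}$, define
\[
s_j=p_0\eps^i\lambda^j,\qquad j=0,\ldots,L,
\]
where $L$ is the least positive integer with $s_L\ge10nP$. Then $L=O(\log n)$. At level $j\ge1$, a budget is \emph{small} if it is at most $\eps^2s_{j-1}$, and \emph{large} otherwise. Every station of $S^*$ is large at level $1$. Let $j(y)$ be the highest level at which $y\in S^*$ is large, and put
\[
\hat p_y=\max\{p_y,\;s_{j(y)-1}/\eps\}.
\]

\begin{lemma}[Choice of the shift]
\label{lem:shift}
For some shift, no $s_j$ lies in $[f/7,f/\eps^2)$, and
\[
\sum_{y\in S^*}\hat p_y\le\OPT+4\eps\Omega.
\]
\end{lemma}

\begin{proof}
Every scale is $p_0$ times an integer power of $\eps$, and each such number belongs to at most one shift. The first condition therefore excludes at most three shifts. If $\hat p_y>p_y$, then $s_{j(y)-1}\in(\eps p_y,p_y/\eps^2)$. For a fixed $y$, this happens for at most three shifts, and then $\hat p_y\le p_y/\eps^3$. Thus the sum of $\sum_y(\hat p_y-p_y)$ over all shifts is at most $3\eps^{-3}\cost(S^*)$. At least $3\eps^{-4}$ shifts are not excluded, so one of them has $\sum_y\hat p_y\le(1+\eps)\cost(S^*)$. Lemma~\ref{lem:reference}(a) completes the proof.
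\end{proof}

The algorithm tries every shift, and we analyze this one.

\section{Splitting clusters}
\label{sec:splits}

\subsection{Clusters and their children}

A \emph{cluster} of level $j$ is a pair $Q=(X_Q,Y_Q)$ with $\varnothing\ne X_Q\subseteq X$, $Y_Q\subseteq Y$, and $\diam(X_Q\cup Y_Q)\le12s_j$. The root $(X,Y)$ has level $L$. When discussing a cluster of level $j\ge1$, we write
\[
s=s_{j-1},\qquad D=12s_j=12\lambda s.
\]

Choose \emph{pivots} $v_1,v_2,\ldots$ as long as possible by the following rule. Among the clients of $X_Q$ at distance more than $2s$ from all earlier pivots, $v_i$ maximizes $|X_Q\cap B(v_i,s)|$. A \emph{split} of $Q$ assigns a radius $R_i\in[2s,5s]$ to each pivot and processes the pivots in order. Step $i$ removes the set $X_i$ of remaining clients in $B(v_i,R_i)$ and defines a site set $Y_i$ as follows.
\begin{itemize}
\item If $R_i\le3s$, the step is \emph{narrow}. Then $Y_i$ consists of the remaining sites of $Y_Q$ in $B(v_i,R_i)$, and these sites are removed.
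\item If $R_i>3s$, the step is \emph{wide}. Then $Y_i$ consists of the remaining sites of $Y_Q$ in $B(v_i,6s)$, and no site is removed.
\end{itemize}
The pairs $Q_i=(X_i,Y_i)$ with $X_i\ne\varnothing$ are the \emph{children} of the split. They are clusters of level $j-1$, their client sets partition $X_Q$, and the narrow children have disjoint site sets.

The sets $X_Q\cap B(v_i,s)$ are disjoint and have nonincreasing sizes. Moreover, every $x\in X_i$ was a candidate when $v_i$ was chosen. Hence
\begin{equation}
\label{eq:density}
|X_Q\cap B(x,s)|\le|X_Q|/i,\qquad x\in X_i.
\end{equation}

\subsection{Good splits}

Fix a set $S\subseteq S^*\cap Y_Q$ of stations that are small at the level of $Q$. Give each $y\in S^*$ the weight
\[
w_y=\hat p_y+f.
\]
The two terms will account for the cost of a copy of $y$ and for its contribution to the number of stations.

Scan $S$ by nonincreasing budget, and call a station a \emph{leader} if it is disjoint from all earlier leaders. Every $y\in S$ can be assigned a leader $u$ with $B(y,p_y)\subseteq B(u,3p_u)$. By Lemma~\ref{lem:reference}(d), the leaders have total budget at most $13\lambda s$.

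All leaders are initially \emph{active}. Step $i$ \emph{finishes} an active leader $u$, which then ceases to be active, if $R_i\ge d(v_i,u)+3p_u$. After that step, no client of $B(u,3p_u)$ remains. Define
\[
J_i(u)=\bigl[d(v_i,u)-3p_u,\;d(v_i,u)+3p_u\bigr).
\]
If $R_i\notin J_i(u)$, then $B(u,3p_u)$ is contained in $B(v_i,R_i)$ or does not meet it.

Step $i$ is \emph{heavy} if the active leaders in $B(v_i,7s/2)$ have total budget greater than $s/12$, and \emph{light} otherwise. This depends only on the earlier radii. At a light step, $R_i$ is \emph{good} if $R_i\le3s$ and $R_i\notin J_i(u)$ for every active leader $u$. At a heavy step, $R_i$ is \emph{good} if $R_i\ge4s$ and
\begin{equation}
\label{eq:heavy}
\sum_{y\in S:\;|d(v_i,y)-R_i|\le p_y}w_y
\;\le\;\frac4s\sum_{y\in S\cap B(v_i,6s)}p_yw_y.
\end{equation}
A split is \emph{good for $S$} if all its radii are good. Its light steps are then narrow and its heavy steps are wide. For $y\in S$, let $\mu_y$ be the number of children containing a client covered by $y$. We write $a^+=\max\{a,0\}$.

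\begin{lemma}[Properties of a good split]
\label{lem:good}
A good split has the following properties.
\begin{enumerate}
\item[(a)] If $y\in S$ covers a client of $X_i$, then $y\in Y_i$.
\item[(b)] There are at most $156\lambda$ wide steps, and every site belongs to at most $240$ children.
\item[(c)] $\sum_{y\in S}(\mu_y-1)^+w_y\le(960/s)\sum_{y\in S}p_yw_y$.
\item[(d)] If $s<f/7$, then $\mu_y\le1$ for every $y\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ cover $x\in X_i$. The leader of $y$ is active at the start of every step up to $i$, because $x$ remains. Hence, at each narrow step up to $i$, the pivot ball contains both $x$ and $y$ or neither. So $y$ is not removed before step $i$, and $y\in Y_i$ if that step is narrow. If it is wide, then $d(v_i,y)\le5s+p_y\le6s$.

(b) A heavy step $i$ finishes all active leaders in $B(v_i,7s/2)$, since $R_i\ge4s$. Their total budget exceeds $s/12$, which gives the first bound. Now fix a site $y$. If $d(v_i,y)\le6s$, these leaders lie in $B(y,19s/2)$. By Lemma~\ref{lem:reference}(d), the leaders in that ball have total budget at most $20s$. Thus fewer than $240$ heavy steps have their pivot within $6s$ of $y$. In addition, $y$ belongs to at most one narrow child.

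(c) Suppose that $y$ covers a client of $X_i$ and a client of a later child. Then $|d(v_i,y)-R_i|\le p_y$. The leader $u$ of $y$ is active and $R_i\in J_i(u)$, so step $i$ is heavy. Therefore $y$ occurs on the left of~\eqref{eq:heavy} in at least $\mu_y-1$ heavy steps. By the proof of (b), it occurs on the right in fewer than $240$ of them. Summing~\eqref{eq:heavy} gives the claim.

(d) By Lemma~\ref{lem:reference}(c), the ball $B(v_i,7s/2)$ contains at most one leader. Its budget is at most $\eps^2s$, so no step is heavy. The proof of (c) now gives $\mu_y\le1$.
\end{proof}

\subsection{Sampling good radii}

Let $m_t=2^{2^t}$ for $t\ge0$, and $m_{-1}=0$. \emph{Stage} $t$ consists of the steps $i$ with $m_{t-1}<i\le m_t$. For these steps, $m_t\le(2i)^2$. A \emph{trial} for stage $t$ sets
\[
R_i=\min\{2s+\xi_i,\,5s\}
\]
for all its steps, where the $\xi_i$ are independent exponential variables of rate $\zeta=(4\ln m_t)/s$. This distribution does not depend on $S$. Put $\kappa=2000\lambda$.

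\begin{lemma}[Success of one trial]
\label{lem:trial}
For any fixed radii of the earlier stages, all radii of a trial for stage $t$ are good with probability at least $m_t^{-\kappa}$.
\end{lemma}

\begin{proof}
Write $m=m_t$, and let $\Delta_i$ be the total budget of the leaders finished at step $i$. We show that, conditionally on all earlier radii,
\begin{equation}
\label{eq:step}
\mathbb E\bigl[\mathbf 1\{R_i\text{ is good}\}\,e^{36\zeta\Delta_i}\bigr]\ge1-m^{-2}.
\end{equation}

\noindent\textit{Case 1: step $i$ is heavy.}
The average of the left side of~\eqref{eq:heavy} over $R_i\in[4s,5s]$ is at most half of its right side. By Markov's inequality, the good radii have measure at least $s/2$. The density of $R_i$ on $[4s,5s)$ is at least $\zeta e^{-3\zeta s}$, and a good radius gives $\Delta_i>s/12$. The expectation is therefore at least $\zeta s/2=2\ln m>1$.

\noindent\textit{Case 2: step $i$ is light.}
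If $J_i(u)$ meets $[2s,3s]$, then $d(v_i,u)\le7s/2$. Since $J_i(u)$ has length $6p_u$, the set $\Gamma\subseteq[2s,3s]$ of good radii has measure $|\Gamma|\ge s/2$. Suppose that $R_i=R\in\Gamma$, and put $\psi(R)=|\Gamma\cap[2s,R]|$. Every point of $[2s,R]\setminus\Gamma$ lies in the interval of an active leader. That interval does not contain $R$, so the leader is finished. Hence $R-2s\le\psi(R)+6\Delta_i$, and the expectation is at least
\[
\int_\Gamma\zeta e^{-\zeta\psi(R)}\,dR=1-e^{-\zeta|\Gamma|}\ge1-m^{-2}.
\]

The stage has at most $m$ steps, and $\sum_i\Delta_i\le13\lambda s$. Applying~\eqref{eq:step} from the last step backwards gives
\[
\Pr[\text{all radii are good}]\cdot m^{1872\lambda}\ge(1-m^{-2})^m\ge\frac12.
\]
The claim follows because $m\ge2$.
\end{proof}

\subsection{A polynomial family of splits}
\label{sec:family}

We define a random tree of clusters, starting at the root. Every node of positive level has, for each stage, its own infinite sequence of independent trials. Choosing one trial per stage gives a split. If step $i$ belongs to stage $t$, then $Q_i$ is determined by the \emph{label} $(i;\tau_0,\ldots,\tau_t)$, where $\tau_0,\ldots,\tau_t\ge1$ are the indices of the chosen trials. Each label with a nonempty client set gives a separate child node. The \emph{rank} of the label is
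\[
2i\prod_{h=0}^t(2\tau_h).
\]
The rank of a node is the product of the ranks of the labels leading to it. The algorithm \emph{retains} the nodes of rank at most
\[
\Lambda=2n\,(2^Ln^2)^{4\kappa+5}=n^{O(1)}.
\]
A split of a retained node is \emph{available} if all its children are retained and at most $156\lambda$ of them are wide.

The sum of $\mathrm{rank}^{-2}$ over the labels at a node is at most $(\pi^2/24)^2<1/2$. Its sum over all nodes is therefore at most $2$, so at most $2\Lambda^2$ nodes are retained. The children of a split are determined by the label of its last child. Thus the retained nodes and available splits can be listed in polynomial time, with trials sampled when they are first needed.

\begin{lemma}[Availability of good splits]
\label{lem:available}
Select nodes from the root downwards as follows. Each selected node of positive level receives a set $S\subseteq S^*\cap Y_Q$ of small stations, determined by the trials at its proper ancestors. In each stage, take the first trial whose radii are all good for $S$, and select the children of the resulting split. With probability at least $1/2$, all these splits are available.
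\end{lemma}

\begin{proof}
By Lemma~\ref{lem:good}(b), it suffices to show that all selected nodes are retained. Fix a client $x$. Let $n_j$ be the number of clients in its selected cluster of level $j$, and put $n_{-1}=1$. Let $i_j$ be the step that removes $x$ in that cluster. Since $12s_{j-2}\le s_{j-1}$ for $j\ge2$, inequality~\eqref{eq:density} gives $i_j\le n_j/n_{j-2}$ for all $j\ge1$. Hence $\prod_ji_j\le n^2$.

Consider the trial indices in the labels along the path of $x$, in the order in which they are chosen. Conditionally on the earlier choices, an index $\tau$ for stage $t$ has expectation at most $m_t^\kappa$, by Lemma~\ref{lem:trial}. The earlier choices also determine which stage comes next on the path. Therefore the product $\Pi_x$ of all the ratios $\tau/m_t^\kappa$ has expectation at most $1$. With probability at least $1/2$, we have $\Pi_x\le2n$ for every client $x$.

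For a step $i$ in stage $t$,
\[
2i\prod_{h=0}^t(2m_h^\kappa)\le2i\,m_t^{2(\kappa+1)}\le(2i)^{4\kappa+5}.
\]
Every node on the path of $x$ then has rank at most $\Pi_x\prod_j(2i_j)^{4\kappa+5}\le\Lambda$.
\end{proof}

\section{Replacing large stations by bundles}
\label{sec:bundles}

Let $Q$ be a cluster of positive level. The set
\[
\mathcal R=\{(1+\eps)^is/\eps:i=0,1,\ldots\}\cap(0,2D]
\]
has constant size. A \emph{type} is a pair $(C,b)$ with $C\subseteq X_Q$ and $b>0$. A site of $Y_Q$ is \emph{eligible} for this type if it is within distance $b$ of every client of $C$. We allow only the following polynomially many types.
\begin{itemize}
\item The \emph{reserve type} $(X_Q,D)$, for which all sites of $Y_Q$ are eligible.
\item In the ladder case, the types $(C_r(W),(1+\eps)^2r)$, where $r\in\mathcal R$, $W\subseteq Y_Q$, $|W|\le\sigma$, and
\[
C_r(W)=\{x\in X_Q:d(x,y)\le(1+\eps)r\text{ for all }y\in W\}.
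\]
\item In the general case, the types $(X_Q\cap B(x,2r),3r)$, where $r\in\mathcal R$ and $x\in X_Q$.
\end{itemize}
A \emph{bundle} $(C,b,U)$ is a type together with a set $U$ of eligible sites.

\begin{lemma}[Bundling without loss of coverage]
\label{lem:bundle}
There is a constant $K$ with the following property. For all $r\in\mathcal R$ and $N\subseteq Y_Q$, there are at most $K$ bundles $(C_\beta,b_\beta,U_\beta)$, with pairwise disjoint sets $U_\beta\subseteq N$, such that
\begin{align}
\sum_{\beta:\,x\in C_\beta}|U_\beta|&\ge|N\cap B(x,r)|\qquad\text{for all }x\in X_Q,\label{eq:credit}\\
\sum_\beta b_\beta|U_\beta|&\le\bigl(\rho(1+\eps)^2r+s\bigr)|N|.\label{eq:bundlecost}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta=s/(2D)=1/(24\lambda)$. In both cases, one bundle has the reserve type and at most $2\eta|N|$ sites. It contributes at most $s|N|$ to~\eqref{eq:bundlecost}. The other bundles have $b_\beta\le\rho(1+\eps)^2r$, so~\eqref{eq:bundlecost} will hold.

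\noindent\textit{The ladder case.}
Call a nonempty set $U\subseteq N$ \emph{coherent} if every $x\in X_Q$ satisfies
\[
U\subseteq B(x,(1+\eps)r)\qquad\text{or}\qquad|U\cap B(x,r)|\le\eta|U|.
\]
Every nonempty $N_0\subseteq N$ contains a coherent set of size at least $\eta^\sigma|N_0|$. Indeed, while $N_{i-1}$ is not coherent, choose a client $x_i$ violating both alternatives and a site $y_i\in N_{i-1}$ with $d(x_i,y_i)>(1+\eps)r$. Put $N_i=N_{i-1}\cap B(x_i,r)$, so that $|N_i|>\eta|N_{i-1}|$. For $i<j$, we have $y_j\in N_i$ and hence $d(x_i,y_j)\le r$. The pairs $(x_i,y_i)$ form an $\eps$-ladder, so there are at most $\sigma$ iterations.

Remove such coherent sets from $N$ until at most $\eta|N|$ sites remain. At most $\lceil\eta^{-\sigma}\ln(1/\eta)\rceil$ sets are removed. The reserve bundle receives the remaining sites, together with $\lfloor\eta|U|\rfloor$ sites from each removed set $U$.

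We next find a type for each removed set $U$. Start with $W=\varnothing$. While some $x\in C_r(W)$ and $y\in U$ have $d(x,y)>(1+\eps)^2r$, add $y$ to $W$. The successive pairs $(y,x)$ form an $\eps$-ladder with radius $(1+\eps)r$, so the process stops with $|W|\le\sigma$. All sites of $U$ are then eligible for $(C_r(W),(1+\eps)^2r)$. Those outside the reserve form a bundle of this type.

Fix a client $x$ and a removed set $U$. If $U\subseteq B(x,(1+\eps)r)$, then $x\in C_r(W)$, and all sites of $U$ count on the left of~\eqref{eq:credit}. Otherwise, the integer $|U\cap B(x,r)|$ is at most $\lfloor\eta|U|\rfloor$, the number of sites of $U$ in the reserve. The sites outside all removed sets are in the reserve as well. Summing proves~\eqref{eq:credit}.

\noindent\textit{The general case.}
Put any $\lfloor\eta|N|\rfloor$ sites of $N$ in the reserve, and write $N(x)=N\cap B(x,r)$. The reserve gives~\eqref{eq:credit} whenever $|N(x)|\le\eta|N|$. Scan the other clients by nonincreasing $|N(x)|$, and select $x$ if $N(x)$ is disjoint from the sets of all clients selected earlier. At most $1/\eta$ clients are selected. For each of them, the sites of $N(x)$ outside the reserve form a bundle of type $(X_Q\cap B(x,2r),3r)$. Every scanned client $x'$ has a selected client $x$ with $N(x)\cap N(x')\ne\varnothing$ and $|N(x)|\ge|N(x')|$. Then $d(x,x')\le2r$, so all sites of $N(x)$ count for $x'$ in~\eqref{eq:credit}.
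\end{proof}

\section{Approximation under a station limit}
\label{sec:algorithm}

\subsection{Relocating stations}

Fix a linear order of $Y$. A \emph{prefix} of a set of sites is an initial segment of it in this order.

\begin{lemma}[Relocation]
\label{lem:relocate}
Let $Q_i$ be a child of $Q$, let $A_i$ be a prefix of $Y_i$, and let $Z\subseteq Y$. Put $z=|A_i\cap Z|$, and let $A_i'$ be the prefix of $Y_i$ of size $|A_i|-z$. A solution whose stations lie in one of the sets $A_i\setminus Z$ and $A_i'$ can be transferred to the other by moving at most $z$ stations and giving them budget $12s$. The number of stations is unchanged, and no client of $X_i$ loses coverage.
\end{lemma}

\begin{proof}
The two sets have equal size, and $A_i'\setminus(A_i\setminus Z)\subseteq A_i\cap Z$. Their two differences therefore have the same size, which is at most $z$. Move the stations in one difference to distinct sites of the other, all of which are unoccupied. Since $Q_i$ has diameter at most $12s$, every moved station covers $X_i$.
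\end{proof}

\subsection{The dynamic program and its complexity}

A \emph{state} is a tuple $(Q,c,a,\ell',g')$, where $Q$ is a retained node, $c,\ell',g'\in\{0,\ldots,n\}$, and $0\le a\le|Y_Q|$. Let $A$ be the prefix of $Y_Q$ of size $a$. A solution is \emph{valid} for the state if it has at most $\ell'$ stations, all in $A$, and covers all but at most $g'$ clients $x\in X_Q$ at least $k_x-c$ times. For each state, a table $T$ stores a valid solution or has no entry. A missing entry has infinite cost. At level $0$, we store the empty solution if it is valid.

At a positive level, a \emph{plan} for the state consists of the following data.
\begin{itemize}
\item An available split of $Q$, with children $Q_i$.
\item At most $K|\mathcal R|$ bundles $(C_\beta,b_\beta,U_\beta)$ with pairwise disjoint sets $U_\beta\subseteq A$. We write $Z=\bigcup_\beta U_\beta$.
\item Nonnegative integers $\ell_i,g_i$ with $|Z|+\sum_i\ell_i\le\ell'$ and $\sum_ig_i\le g'$.
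\end{itemize}
The set $A_i=A\cap Y_i$ is a prefix of $Y_i$. Define
\begin{equation}
\label{eq:child}
z_i=|Z\cap Y_i|,\quad a_i=|A_i|-z_i,\quad
c_i=\min\Bigl\{n,\;c+\sum_{\beta:\,C_\beta\cap X_i\ne\varnothing}|U_\beta|\Bigr\}.
\end{equation}
The \emph{value} of the plan is
\begin{equation}
\label{eq:value}
\sum_\beta(b_\beta+12s)|U_\beta|+12s\sum_iz_i+\sum_i\cost T(Q_i,c_i,a_i,\ell_i,g_i).
\end{equation}

\begin{lemma}[Evaluation of plans]
\label{lem:plans}
A plan of finite value yields a valid solution whose cost is at most that value. Given the entries of the level below, a plan of minimum value can be found in polynomial time.
\end{lemma}

\begin{proof}
Open each site of $U_\beta$ with budget $b_\beta+12s$. It covers all clients of every child that meets $C_\beta$. Transfer the stored solution of each child to $A_i\setminus Z$ by Lemma~\ref{lem:relocate}, adding at most $12sz_i$ to its cost. If several children use the same site, give it the largest of their budgets. All but at most $g_i$ clients $x\in X_i$ are now covered by at least $k_x-c_i$ stations outside $Z$ and by at least $c_i-c$ stations in $Z$. At most $|Z|+\sum_i\ell_i$ stations are open. This proves the first claim.

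For the second, enumerate the split and the type and size of each bundle. There are polynomially many choices, and each determines all $c_i$. Scan the sites of $A$ in groups, one group for each narrow child and a last group for the remaining sites. For each site, decide whether it joins a bundle for which it is eligible. During the scan, record
\begin{itemize}
\item the number of sites assigned to each bundle;
\item the number of assigned sites in each wide child and in the current group;
\item the sums of the values $\ell_i$ and $g_i$ chosen so far.
\end{itemize}
When the group of a narrow child ends, its value $z_i$ is known. We then choose $\ell_i,g_i$ and add the terms of that child in~\eqref{eq:value}. The wide children are treated in the same way after the scan. There are at most $K|\mathcal R|+156\lambda+3$ counters, each at most $n$. Keeping the cheapest partial plan for every value of the counters gives the minimum in polynomial time.
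\end{proof}

\begin{algorithm}[Multicover with a station limit and exemptions]
\label{alg:main}
\mbox{}\\
\textbf{Input:} A feasible instance of constrained multicover.\\
\textbf{Output:} A feasible solution.
\begin{enumerate}
\item For each positive distance $P$ and each shift, truncate the metric and perform Steps 2--4.
\item Generate the retained nodes and available splits of Section~\ref{sec:family}.
\item Fill $T$ by increasing level. At positive levels, store the solution given by a plan of minimum value, if this value is finite.
\item If $T((X,Y),0,|Y|,\ell,g)$ exists and is feasible in the original metric, record it. Reduce each of its budgets to the least value that covers the same clients.
\item Return the cheapest recorded solution, or any feasible solution if none was recorded.
\end{enumerate}
\end{algorithm}

\subsection{Following the reference solution}

We construct a tree of \emph{reference clusters}. Each has parameters $c,a$ and a solution $S_Q$ with the following properties.
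\begin{enumerate}
\item[(i)] The stations of $S_Q$ lie among the first $a$ sites of $Y_Q$.
\item[(ii)] Every $x\in X_Q$ served by $S^*$ is covered at least $k_x-c$ times by $S_Q$.
\item[(iii)] If $Q$ has level $j$, each station of $S_Q$ is either a \emph{copy} of some $y\in S^*$ with $j(y)\le j$, having the same site and budget, or a \emph{moved} station with budget $12s_j$.
\end{enumerate}
The root has $c=0$, $a=|Y|$, and $S_Q=S^*$.

Consider a reference cluster $Q$ of positive level. By (iii), all budgets in $S_Q$ are at most $D$, and all small stations are copies. Split $Q$ as in Lemma~\ref{lem:available}, with $S$ equal to the set of small stations of $S_Q$. Define the \emph{charge} of a large station of budget $p$ to be $\max\{p,s/\eps\}$. Round each charge up to the next member of $\mathcal R$, which increases it by a factor of at most $1+\eps$. For every $r\in\mathcal R$, apply Lemma~\ref{lem:bundle} to the large stations whose rounded charge is $r$. This gives at most $K|\mathcal R|$ bundles. They define $Z$ and, by~\eqref{eq:child}, the parameters $c_i,a_i$ of the children.

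Pass to $Q_i$ every small station that covers a client of $X_i$. By Lemma~\ref{lem:good}(a), these stations lie in $A_i\setminus Z$. Transfer them to the first $a_i$ sites of $Y_i$ by Lemma~\ref{lem:relocate}, and call the result $S_{Q_i}$. Properties (i) and (iii) hold for $Q_i$. For $x\in X_i$, either $c_i=n$, or~\eqref{eq:credit} shows that $c_i-c$ is at least the number of large stations covering $x$. This gives (ii). No station is small at level $1$, so the reference solutions at level $0$ are empty.

\begin{lemma}[Number and charge of the large stations]
\label{lem:count}
Summed over all reference clusters, the number of large stations is at most $\ell$, and their total charge $\Psi$ satisfies
\[
\Psi\le\frac{\OPT+5\eps\Omega}{1-2880\eps}.
\]
\end{lemma}

\begin{proof}
For $y\in S^*$, let $e_y$ be the sum of $(\mu_y-1)^+$ over the reference clusters in which a copy of $y$ is small. At every level, at most $1+e_y$ reference clusters contain a copy of $y$. Put $\mathcal E=\sum_ye_yw_y$.

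By Lemmas~\ref{lem:shift} and~\ref{lem:good}(d), only levels $j$ with $s_{j-1}\ge f/\eps^2$ contribute to $\mathcal E$. Let $\theta_y$ be the sum of $960p_y/s_{j-1}$ over those of these levels at which $y$ is small. The scales in this sum are at least $\max\{p_y,f\}/\eps^2$ and grow by a factor $\lambda$. Hence
\[
\theta_y\le2000\eps^2\min\{1,p_y/f\}\le\frac12,
\qquad\theta_yw_y\le4000\eps^2\hat p_y.
\]
Summing Lemma~\ref{lem:good}(c) over the reference clusters of these levels gives
\[
\mathcal E\le\sum_y(1+e_y)\theta_yw_y\le4000\eps^2\sum_y\hat p_y+\frac{\mathcal E}2.
\]
Since $\sum_y\hat p_y\le2\Omega$, we obtain $\mathcal E\le16000\eps^2\Omega\le\eps\Omega$. As $w_y=\hat p_y+f$ and the $e_y$ are nonnegative integers,
\begin{equation}
\label{eq:copies}
\sum_ye_y\le\lfloor\eps\Omega/f\rfloor,
\qquad\sum_ye_y\hat p_y\le\eps\Omega.
\end{equation}

Large stations are not passed to children, and relocation preserves the number of stations. The total number of large stations is therefore at most $|S^*|+\sum_ye_y$. By~\eqref{eq:copies} and Lemma~\ref{lem:reference}(b), this is at most $\ell$.

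A copy of $y$ is large only at level $j(y)$, where its charge is $\hat p_y$. By~\eqref{eq:copies} and Lemma~\ref{lem:shift}, the copies contribute at most $\OPT+5\eps\Omega$ to $\Psi$. At a cluster $Q$, at most $\sum_iz_i\le240|Z|$ stations are moved, by Lemma~\ref{lem:good}(b). Each has charge $12s$ in its child, whereas each station of $Z$ has charge at least $s/\eps$ in $Q$. The moved stations thus contribute at most $2880\eps\Psi$, and the bound follows.
\end{proof}

\subsection{The approximation guarantee}

\begin{theorem}[Multicover with a station limit]
\label{thm:main}
Fix $\delta>0$. Consider constrained multicover, with the demands, $\ell$, and $g$ as part of the input.
\begin{enumerate}
\item[(a)] On every fixed class of metrics of bounded scatter dimension, there is a randomized polynomial-time $(1+\delta)$-approximation algorithm.
\item[(b)] On arbitrary metrics, there is a randomized polynomial-time $(3+\delta)$-approximation algorithm.
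\end{enumerate}
The output is always feasible, and the cost bound holds with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:main} runs in polynomial time by Section~\ref{sec:family} and Lemma~\ref{lem:plans}. Consider the correct value of $P$ and the shift of Lemma~\ref{lem:shift}. The solution $S_Q$ is determined by the trials at the proper ancestors of $Q$. By Lemma~\ref{lem:available}, all reference splits are available with probability at least $1/2$. Assume that they are.

For a reference cluster $Q$, let $\ell_Q$ be the total number of large stations in its reference subtree. Let $g_Q$ be the number of clients of $X_Q$ not served by $S^*$. We claim that, for $\ell'\ge\ell_Q$ and $g'\ge g_Q$, the entry $T(Q,c,a,\ell',g')$ costs at most $\rho+3000\eps$ times the total charge in this subtree.

At level $0$, the empty solution is valid by (ii). At a positive level, the reference split and bundles form a plan with $\ell_i=\ell_{Q_i}$ and $g_i=g_{Q_i}$. Apply~\eqref{eq:bundlecost} and $\sum_iz_i\le240|Z|$ to the first two terms of~\eqref{eq:value}. A large station of charge $\chi\ge s/\eps$ contributes at most
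\[
\rho(1+\eps)^3\chi+s+12s+2880s\le(\rho+3000\eps)\chi.
\]
The claim follows by induction on the level.

At the root, $\ell_Q\le\ell$ by Lemma~\ref{lem:count}, and $g_Q\le g$. The entry used in Step~4 therefore costs at most
\begin{equation}
\label{eq:final}
\frac{\rho+3000\eps}{1-2880\eps}\,(\OPT+5\eps\Omega).
\end{equation}
The fraction is less than $4$. Hence all budgets are below $10nP$, and the solution is feasible in the original metric. If $\OPT>0$, then $\Omega=\OPT$, and~\eqref{eq:final} is at most $(\rho+\delta)\OPT$ for sufficiently small $\eps$. If $\OPT=0$, then~\eqref{eq:final} is below the smallest positive distance $P$, so Step~4 reduces all budgets to zero.

The algorithm only compares each sampled radius with polynomially many rational numbers. These comparisons can be simulated with polynomially many random bits, changing the overall success probability by at most $1/6$. Taking the best of $2n$ independent runs gives the stated probability.
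\end{proof}

\begin{corollary}[Approximation scheme for minor-free graphs]
\label{cor:main}
For every fixed graph $H$, constrained Em-VC on $H$-minor-free graphs with arbitrary positive rational edge lengths has a randomized PTAS. On general graphs, it has a randomized polynomial-time $(3+\delta)$-approximation for every fixed $\delta>0$.
\end{corollary}

\begin{proof}
Let $h=\max\{4,|V(H)|\}$. An $H$-minor-free graph has no $K_h$ minor. Subdividing edges and attaching leaves cannot create one, so its expanded graph is also $K_h$-minor-free. Apply Lemma~\ref{lem:minor} and Theorem~\ref{thm:main} to the ball formulation.
\end{proof}

In particular, the $k$-fold problem of~\cite{niu2026} has a randomized PTAS on planar graphs when $k$ is part of the input, with or without a station limit.

\section{A lower bound for general graphs}
\label{sec:hard}

We use the following consequence of the gap theorem of Dinur et al.~\cite{dinur2005}, after vertex weights are removed by duplicating vertices. For every $\delta>0$, there is an integer $q$ such that, for hypergraphs with $N$ vertices and nonempty hyperedges of size at most $q$, it is NP-hard to distinguish two cases. In the first, some set of at most $\delta N$ vertices meets every hyperedge. In the second, every set of more than $\delta N$ vertices contains a hyperedge.

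\begin{theorem}
\label{thm:hard}
Even for $g=0$, constrained Em-VC on general graphs is NP-hard to approximate within any constant below $2$. Constrained multicover in arbitrary metrics is NP-hard to approximate within any constant below $3$.
\end{theorem}

\begin{proof}
Let $\delta<1/4$, and take such a hypergraph with vertex set $V_0$. By forming at least two disjoint copies, we may assume that $N\ge q/\delta$, that there are at least two hyperedges, and that every vertex lies outside some hyperedge. For each hyperedge $F$, add vertices $a_F,b_F$ and an edge $a_Fb_F$ of length $\delta$ and multiplicity $N-|F|+1$. Join $a_F$ to every $v\in V_0\setminus F$ by an edge of length $1$ and multiplicity $1$. Set $\ell=N$ and $g=0$. Since $N>2q$, any two vertices $a_F$ are at distance $2$. The distance from $v\in V_0$ to $a_F$ is $3$ if $v\in F$, and $1$ otherwise.

In the first case, give budget $4$ to at most $\delta N$ vertices meeting all hyperedges, and budget $1+\delta$ to the rest of $V_0$. The former cover every edge, and each $v\in V_0\setminus F$ covers $a_Fb_F$. The solution is feasible and costs at most $(1+5\delta)N$.

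In the second case, take any feasible solution. It has between $N-q$ and $N$ stations, and fewer than $|F|$ of them fail to cover $a_Fb_F$. The stations in $V_0$ with budget below $3$ therefore contain no hyperedge, so there are at most $\delta N$ of them. A station outside $V_0$ with budget below $2$ covers at most one edge $a_Fb_F$. It thus misses one of any two fixed such edges, so there are at most $2q$ of these stations. The cost is at least
\[
2(N-3q-\delta N)\ge2(1-4\delta)N.
\]
For the second claim, use the ball formulation with site set $V_0$. The solution of the first case is still allowed, and the cost in the second case is at least $3(N-q-\delta N)\ge3(1-2\delta)N$. Both claims follow by taking $\delta$ small.
\end{proof}

\section{Conclusion and future directions}
\label{sec:conclusion}

On graphs excluding a fixed minor, the total budget in Em-VC can be approximated arbitrarily well in randomized polynomial time, with arbitrary multiplicities, a station limit, and exemptions all respected exactly. For the ball formulation in arbitrary metrics, the approximation threshold under these constraints is $3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For constrained Em-VC on general graphs, where every vertex is a possible station, our bounds leave the threshold between $2$ and $3$. The exponent of our running time grows very quickly with the accuracy, and we do not know whether planar graphs admit a deterministic scheme or one whose exponent is independent of the accuracy. Opening costs that depend on the site are another open direction, since relocation treats nearby sites as interchangeable.

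\begin{thebibliography}{99}

\bibitem{church1974}
R.~Church, C.~ReVelle, The maximal covering location problem, Papers of the Regional Science Association 32 (1974) 101--118.

\bibitem{hogan1986}
K.~Hogan, C.~ReVelle, Concepts and applications of backup coverage, Management Science 32 (1986) 1434--1444.

\bibitem{angel2026}
E.~Angel, E.~Bampas, E.~Bampis, V.~Chau, J.~Cohen, A.~Kononov, Y.~Zhang, Emergency vertex cover, arXiv:2609.20061.

\bibitem{niu2026}
Q.~Niu, R.~Jia, Approximation algorithms for emergency vertex cover with few stations and fault-tolerant coverage, arXiv:2610.19537.

\bibitem{baryehuda2013}
R.~Bar-Yehuda, D.~Rawitz, A note on multicovering with disks, Computational Geometry 46 (2013) 394--399.

\bibitem{bhowmick2016}
S.~Bhowmick, T.~Inamdar, K.~Varadarajan, On metric multi-covering problems, arXiv:1602.04152.

\bibitem{bhowmick2014}
S.~Bhowmick, K.~Varadarajan, S.-K.~Xue, A constant-factor approximation for multi-covering with disks, arXiv:1407.5674.

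\bibitem{huang2021}
Z.~Huang, Q.~Feng, J.~Wang, J.~Xu, PTAS for minimum cost multi-covering with disks, in: Proceedings of SODA, 2021.

\bibitem{charikar2004}
M.~Charikar, R.~Panigrahy, Clustering to minimize the sum of cluster diameters, Journal of Computer and System Sciences 68 (2004) 417--441.

\bibitem{gibson2010}
M.~Gibson, G.~Kanade, E.~Krohn, I.~A.~Pirwani, K.~Varadarajan, On metric clustering to minimize the sum of radii, Algorithmica 57 (2010) 484--498.

\bibitem{grandoni2026}
F.~Grandoni, A.~Gupta, J.~Yadav, A PTAS for the minimum sum of radii problem, arXiv:2612.20647.

\bibitem{feng2026}
H.~Feng, X.~Jin, C.~Fan, Z.~Li, J.~Huang, Q.~Feng, Minimum sum of radii with outliers: a deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time, arXiv:2612.42237.

\bibitem{abbasi2023}
F.~Abbasi, S.~Banerjee, J.~Byrka, P.~Chalermsook, A.~Gadekar, K.~Khodamoradi, D.~Marx, R.~Sharma, J.~Spoerhase, Parameterized approximation schemes for clustering with general norm objectives, in: Proceedings of FOCS, 2023.

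\bibitem{bourneuf2025}
R.~Bourneuf, M.~Pilipczuk, Bounding $\varepsilon$-scatter dimension via metric sparsity, in: Proceedings of SODA, 2025.

\bibitem{malliaris2014}
M.~Malliaris, S.~Shelah, Regularity lemmas for stable graphs, Transactions of the American Mathematical Society 366 (2014) 1551--1585.

\bibitem{hochbaum1986}
D.~S.~Hochbaum, D.~B.~Shmoys, A unified approach to approximation algorithms for bottleneck problems, Journal of the ACM 33 (1986) 533--550.

\bibitem{dinur2005}
I.~Dinur, V.~Guruswami, S.~Khot, O.~Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM Journal on Computing 34 (2005) 1129--1146.

\end{thebibliography}

\end{document}
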